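# The Simulation Cost of Integer-Ordered Local Optimization: A Sixth-Root Law and the Price of Increasing Sample Sizes

Claude

*Autonomous unpublished manuscript*

We consider simulation-optimization (SO) problems in which an arbitrary objective on $n$ known feasible solutions is observed through an unbiased oracle with variance at most $\sigma^2$. The task is to return, with probability $3/4$, a solution that no neighbor improves by more than $\epsilon$. We develop SCENE, an algorithm that alternates between small and large sample sizes. For neighborhoods of bounded or logarithmic size it uses $\tilde O(n^{1/2}+n^{1/6}\sigma^2/\epsilon^2)$ oracle calls. We prove that this is optimal up to logarithmic factors, for every $\sigma/\epsilon$ and even with Gaussian noise, on integer cubes of any fixed dimension $d\ge12$ and on the binary hypercube. Twelve is the exact threshold: for $d\le11$ the exponent $1/6$ can be lowered. Retrospective algorithms with geometrically increasing sample sizes, such as R-SPLINE with its default schedule, are polynomially worse at high precision. Their exponent is at least $(d-4)/(4d-4)$ on cubes of fixed dimension $d\ge12$, and the best they can attain on the binary hypercube is $1/4$.

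General Terms: Algorithms, Theory

## 1. INTRODUCTION

We consider SO problems with integer-ordered decision variables, where the objective $g$ is available only through a Monte Carlo oracle and a local minimum is requested. No convexity or smoothness is assumed. This is the setting of COMPASS [Hong and Nelson 2006] and R-SPLINE [Wang et al. 2013]. We ask how many oracle calls the problem requires.

R-SPLINE is retrospective. It solves a sequence of sample-path problems with increasing sample sizes, so that most searching should happen while evaluations are cheap. Wang et al. [2013] prove that, on a finite feasible region and under a large-deviation assumption, its error probability decays exponentially. They close by observing that this rate is shared by most competitors and does not account for the efficiency they see, and they attribute good behavior in high dimensions to the retrospective framework. Three questions remain. How much can be saved by varying the sample size? Is increasing it the right way to vary it? And how does the answer depend on dimension?

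Let $n$ be the number of feasible solutions and $s=\sigma/\epsilon$ the ratio of noise to tolerance. Comparing two neighbors costs about $s^2$ calls. Table I shows how many times that price must be paid.

**Table I. Worst-Case Cost of Finding an $\epsilon$-Local Minimizer**

| Sample sizes | Cube of fixed dimension $d\ge12$ | $\{0,1\}^d$, $d\to\infty$ |
|---|---|---|
| One, fixed in advance | $1/2$ | $1/2$ |
| Geometrically increasing | between $\frac{d-4}{4d-4}$ and $\frac14$ | $1/4$ |
| Unrestricted | $1/6$ | $1/6$ |

*An entry $\beta$ means that the best algorithm in the class needs $n^{\beta+o(1)}s^2$ calls when $s\ge n^{1/4}$. The first row follows easily from known results.*

The retrospective framework thus saves a polynomial factor and forfeits another. Reducing the sample size once is enough to recover the loss. A short, precise descent can lead into a small region that lies far below its surroundings, and that region can then be explored with very small samples.

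### 1.1. Competitors

With exact evaluations, Aldous [1983] finds a local minimum on a bounded-degree graph in $O(n^{1/2})$ evaluations by descending from the best of a random sample. Aaronson [2006] introduced the relational adversary method for lower bounds, and Zhang [2006] used it to show that $n^{1/2}$ is optimal on cubes of dimension at least four. Replacing each evaluation by an average gives $\tilde O(n^{1/2}(1+s^2))$ calls. We know of no better published bound for general noisy objectives.

Stronger guarantees exist under discrete convexity [Zhang et al. 2023] or related conditions on graphs [Nguyen et al. 2020]. Cheng et al. [2026] study global integer optimization when each sample reveals an entire sample-path function, which is a different measure of cost.

The closest work in technique is Ou et al. [2026], on stationary points of smooth functions in fixed dimension with exact values and gradients. Three of our devices have counterparts there, and we do not claim them as new. Their basic algorithm samples, descends briefly, and explores a component of low points on a coarse grid. Their lower bound nests randomly placed rooms, spreads exits over a wall, and compares paths with a common prefix. Their low-dimensional algorithms count low points at several scales and inspect random boxes.

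Their theorems do not cover our problem. A general lattice objective has no coarse spatial approximation, so the only thing we can coarsen is the sample size. Also, their lower bound tracks whether two objectives agree at the queried points. With noise, the size of each disagreement matters, and we need an adversary bound that measures it (Lemma 4.2).

### 1.2. Contributions

The following are the four contributions of this article.

(i) SCENE uses $\tilde O(\sqrt{Dn}+D^{5/6}n^{1/6}s^2)$ calls on any finite feasible region with symmetric neighborhoods of size at most $D$ (Theorem 3.2).

(ii) The minimax cost is $\tilde\Theta(n^{1/2}+n^{1/6}s^2)$ on cubes of fixed dimension $d\ge12$ and on $\{0,1\}^d$ (Theorem 4.5).

(iii) On finite subsets of $\mathbb Z^d$ with $d\le11$, the exponent of $n$ multiplying $s^2$ is strictly less than $1/6$ (Theorem 5.3).

(iv) For geometrically increasing sample sizes, the second row of Table I holds. Its lower bounds apply whatever search routine is used within the iterations (Theorem 6.1).

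### 1.3. Organization

Section 2 states the problem. Section 3 presents SCENE, and Section 4 proves its optimality. Section 5 treats dimensions below twelve, and Section 6 treats retrospective algorithms. Section 7 concludes.

### 1.4. Notation and Terminology

(i) $[N]=\{0,\dots,N-1\}$, and $x^l$ is the $l$th coordinate of a point $x$. (ii) $y_+=\max(y,0)$. (iii) A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log n$. Hidden factors never depend on $g$, $\sigma$ or $\epsilon$, and they depend on $d$ only when $d$ is fixed. (iv) A *component* is a connected component under the neighbor relation. (v) A random variable has *atoms* $O(p)$ if it takes each value with probability $O(p)$.

## 2. PROBLEM STATEMENT

The feasible region $\mathbb X$ is a known set of $n\ge2$ solutions with a known symmetric neighbor relation. Each solution has at most $D$ neighbors, where $1\le D\le n$. For $\mathbb X\subset\mathbb Z^d$, neighbors are always the feasible points at distance one, as in R-SPLINE. An oracle call at $x$ returns an independent observation with mean $g(x)$ and variance at most $\sigma^2$. The function $g:\mathbb X\to\mathbb R$ is arbitrary, and $\sigma,\epsilon>0$ are known.

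### 2.1. Local Minima and Their Cost

*Definition 2.1.* A solution $x$ is an *$\epsilon$-local minimizer* if $g(x)\le g(y)+\epsilon$ for every neighbor $y$. The cost $T(\mathbb X)$ is the least budget of calls with which some randomized algorithm returns an $\epsilon$-local minimizer with probability at least $3/4$ for every oracle.

We use one earlier lower bound [Zhang 2006, Theorems 2 and 3]. Finding a local minimizer of an integer-valued function with bounded error probability takes $\Omega(n^{1/2})$ exact evaluations on $[N]^d$ for fixed $d\ge4$, and on $\{0,1\}^d$. Multiplying the function by $2\epsilon$ and adding Gaussian noise shows that on these regions

$$T(\mathbb X)=\Omega(n^{1/2}).\tag{1}$$

### 2.2. Scope of the Retrospective Class

*Definition 2.2.* An algorithm is *retrospective* if it proceeds in iterations with sample sizes satisfying $m_{k+1}\ge1.1\,m_k$, and in iteration $k$ it evaluates each solution at most once, using exactly $m_k$ calls. The sample sizes, the solutions evaluated, and the output may depend on all earlier observations. The cost $T_R(\mathbb X)$ is defined like $T(\mathbb X)$, over this class.

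The ratio $1.1$ is R-SPLINE's default. Any fixed ratio above one changes only constants.

Our algorithms do not need common random numbers. Our lower bounds remain valid when they are allowed, because an oracle may return independent outputs at distinct solution–seed pairs. Repeating an evaluation with the same seeds gives no information, so Definition 2.2 covers R-SPLINE with its default schedule.

## 3. SCENE OVERVIEW

SCENE consists of Sampling, Component Enumeration, and Neighborhood Enumeration. When describing algorithms we rescale so that $\epsilon=1$ and $\sigma=s$.

### 3.1. Estimates and Sampling

Fix $\delta\in(0,1/4]$ and let $\Lambda$ be a sufficiently large constant times $\log(n/\delta)$. For a power of two $t\in[1/16,n]$, the *$t$-estimate* $\hat g_t(x)$ is the median of $\lceil\Lambda\rceil$ averages, each of $\lceil4s^2/t^2\rceil$ calls at $x$. Other tolerances $t$ are rounded down to a power of two. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\delta/2$,

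$$|\hat g_t(x)-g(x)|\le t\quad\text{for all }x\text{ and }t.\tag{2}$$

We regard all estimates as drawn in advance and paid for when first read. We condition on their values and assume (2). The *weight* of a $t$-estimate is $t^{-2}$, so that

$$\text{number of calls}=O\big(\Lambda\,(\text{number of estimates}+s^2\cdot\text{total weight})\big).\tag{3}$$

A run that would exceed its stated budget is stopped and counted as a failure.

LEMMA 3.1. *Draw at least $\Lambda p/k$ items independently and uniformly from $p$ scored items. With probability at least $1-e^{-\Lambda}$, fewer than $k$ items score strictly below the lowest score drawn.*

PROOF. Otherwise every draw misses the $\lceil k\rceil$ lowest-ranked items. This has probability at most $(1-k/p)^{\Lambda p/k}$. □

### 3.2. Neighborhood Enumeration

The algorithm maintains an incumbent $x$ whose true value never increases. A set is *safe* if it contains every solution $w$ with $g(w)\le g(x)$. A safe set stays safe.

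An *NE step* reads $1/8$-estimates at $x$ and its neighbors. If some neighbor's estimate is lower by more than $1/2$, the incumbent moves there and $g$ falls by more than $1/4$. Otherwise $x$ is a $1$-local minimizer, and the algorithm *halts* and returns it.

For a solution $y$ and $t\ge1$, the routine UNDERCUT$(y,t)$ first replaces $x$ by $y$ if $\hat g_t(y)\le\hat g_t(x)-2t$. By (2), this does not increase $g(x)$, and in either case $g(x)\le\hat g_t(y)+3t$ afterwards. The routine then takes $\lceil20t\rceil$ NE steps. Unless these halt, they lower $g(x)$ by at least $5t$, so $g(x)\le\hat g_t(y)-2t$ and

$$\{w:\hat g_t(w)<\hat g_t(y)\}\ \text{is safe}.\tag{4}$$

Its weight and its number of estimates are both $O(Dt)$.

### 3.3. SCENE

**ALGORITHM 1: SCENE**

**Require:** region $\mathbb X$; initial solution $x$; tolerance $t=(n/D)^{1/6}$
**Ensure:** a $1$-local minimizer

1. Draw $\lceil\Lambda\sqrt{Dn}\rceil$ uniform solutions, and let $y$ have the least $t$-estimate among them.
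2. UNDERCUT$(y,t)$.
3. List the component $C$ of $x$ in $S=\{w:\hat g_t(w)<\hat g_t(y)\}$ by breadth-first search. Let $y'$ minimize $\hat g_t$ on $C$.
4. UNDERCUT$(y',t)$.

Steps 1 and 3 use small samples, and the descents in Steps 2 and 4 use large ones.

THEOREM 3.2. *With probability at least $1-\delta$, SCENE halts at a $1$-local minimizer that is no worse than its initial solution, using $O(\Lambda\sqrt{Dn})$ estimates of total weight $O(\Lambda D^{5/6}n^{1/6})$. Hence*

$$T(\mathbb X)=O\big((\sqrt{Dn}+D^{5/6}n^{1/6}s^2)\log^2n\big).$$

PROOF. Suppose Step 2 does not halt. Then $S$ is safe by (4), so every later incumbent lies in $S$. The possible jump in Step 4 goes to $y'\in C$, and NE steps go to neighbors, so the incumbent stays in $C$. If Step 4 ended without halting, (4) would give $\hat g_t(x)<\hat g_t(y')$, contradicting the choice of $y'$.

By Lemma 3.1, $|S|<\sqrt{n/D}$ except with probability $e^{-\Lambda}$. Steps 1 and 3 then read $O(\Lambda\sqrt{Dn})$ estimates of weight $t^{-2}$ each. Steps 2 and 4 have weight and count $O(Dt)$. Since $\sqrt{Dn}/t^2=Dt=D^{5/6}n^{1/6}$, the assertions follow from (3). □

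## 4. SCENE—OPTIMALITY

We first reduce the lower bound to a second-moment condition on a family of objectives. We then construct such a family recursively.

### 4.1. An Adversary Bound for Gaussian Oracles

A *funnel* is an integer-valued function on a finite subset of $\mathbb Z^d$ in which every point except one, the *sink*, has a neighbor of smaller value. If $f$ is a funnel, its sink is the only $\epsilon$-local minimizer of $2\epsilon f$.

*Definition 4.1.* For $N\ge2$, an *$(N,h,\nu)$-ensemble* consists of finitely many funnels $f_a:[N]^d\to[0,h]$ with sinks $e_a$, and an exchangeable pair of random indices $(a,a')$. Conditionally on every value of $a$, we require that $e_{a'}$ be uniform on $[N]^d$ and that

$$\mathrm E\big[(f_a(x)-f_{a'}(x))_+^2\mid a\big]\le\nu\quad\text{for all }x\in[N]^d.\tag{5}$$

The positive part is essential. A point that is low under $f_a$ will typically be high under $f_{a'}$, and (5) does not charge for this. The next lemma is a Gaussian counterpart of Aaronson's method, with a potential derived from Le Cam's triangular divergence.

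LEMMA 4.2. *Suppose an algorithm makes at most $T$ calls and, for every $a$, returns $e_a$ with probability at least $3/4$ when observations are normal with mean $2\epsilon f_a(x)$ and variance $\sigma^2$. Then $T\ge s^2/(40\nu)$.*

PROOF. We may assume that exactly $T$ calls are made. Let $p_a^k$ be the density, under $f_a$, of the history consisting of the algorithm's internal randomness and the first $k$ observations. Put

$$\psi(p,q)=\frac{pq}{p+q},\qquad\Psi_k=\mathrm E\int\psi(p_a^k,p_{a'}^k),$$

so that $\Psi_0=1/2$.

Fix $a,a'$ and a history with densities $p,q$. The history determines the next point $x$. Let $\varphi,\varphi'$ be the two observation densities at $x$, and set $\alpha=p/(p+q)$ and $\bar\varphi=\alpha\varphi+(1-\alpha)\varphi'$. Substituting $\varphi=\bar\varphi+(1-\alpha)(\varphi-\varphi')$ and $\varphi'=\bar\varphi-\alpha(\varphi-\varphi')$ gives

$$\psi(p,q)-\int\psi(p\varphi,q\varphi')=\psi(p,q)\Big(1-\int\frac{\varphi\varphi'}{\bar\varphi}\Big)=\psi(p,q)\int\frac{\alpha(1-\alpha)(\varphi-\varphi')^2}{\bar\varphi}.$$

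By the Cauchy–Schwarz inequality, $\bar\varphi\ge\alpha(1-\alpha)(\sqrt\varphi+\sqrt{\varphi'})^2$. With $\Delta=f_a(x)-f_{a'}(x)$, the last integral is therefore at most

$$\int(\sqrt\varphi-\sqrt{\varphi'})^2=2-2e^{-\Delta^2/(2s^2)}\le\Delta^2/s^2.$$

Since $\psi(p,q)\le\min(p,q)$, the decrease is at most $(p\,\Delta_+^2+q\,(-\Delta)_+^2)/s^2$. For a fixed history, $p$ and $x$ do not depend on $a'$. Averaging the first term by (5) and integrating over histories bounds it by $\nu/s^2$. Exchangeability gives the same bound for the second term. Thus $\Psi_k-\Psi_{k+1}\le2\nu/s^2$.

The function $\psi$ is increasing, concave and homogeneous of degree one. Hence $\int_A\psi(p_a^T,p_{a'}^T)\le\psi(\Pr_a(A),\Pr_{a'}(A))$ for every event $A$, and the full integral is at most $1/2$. If $e_a\ne e_{a'}$, apply this inequality to the event that the output is $e_a$ and to its complement. The full integral is then at most $2\psi(1,1/4)=2/5$. The sinks differ with probability at least $1/2$, so $\Psi_T\le9/20$. Therefore $2\nu T/s^2\ge1/20$. □

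### 4.2. Building and Placing Funnels

We regard a funnel as $+\infty$ outside its domain and use three operations.

*Wires.* The wire from $y$ to $y'$ is the lattice path that corrects coordinates $1,\dots,d$ in this order, with values $0,-1,-2,\dots$ along it. It is a funnel with sink $y'$. On its $l$th *leg*, the coordinates before $l$ are those of $y'$ and the coordinates after $l$ are those of $y$.

*Concatenation.* Suppose that in a list of funnels each sink, except the last, lies in the domain of the next funnel. Add constants so that each funnel lies entirely below its predecessor, and take the pointwise minimum. The result is a funnel with the last sink. Indeed, no earlier piece attains the minimum at its own sink, and at its other points it supplies a lower neighbor. For random pieces, we choose the constants from deterministic bounds on their ranges. The constants are then the same in all realizations.

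*Folding.* Let $\pi_w:\mathbb Z\to[w]$ be $2w$-periodic, with $\pi_w(y)=\min(y,2w-1-y)$ for $0\le y<2w$. Let $\pi$ apply $\pi_N$ to each coordinate. The fold of a funnel $f$ is $x\mapsto\min\{f(y):\pi y=x\}$. Since $\pi$ maps neighbors to neighbors or to equal points, the fold is a funnel whose sink is the image of the original sink.

Let $\Sigma_j$ be a sum of $j\ge1$ independent uniform variables on $[R]$, where $R\ge2$. Its mass function is log-concave, hence unimodal, with maximum $O(1/(R\sqrt j))$. A unimodal mass function gives a residue class modulo $2w$ at most its maximum plus $1/(2w)$. Each fiber of $\pi_w$ consists of two such classes. So, for every integer $y$,

$$\pi_w(y+\Sigma_j)\ \text{has atoms}\ O\Big(\frac1{R\sqrt j}+\frac1w\Big).\tag{6}$$

Now fix $d\ge12$, let $N$ be large, and put

$$r=\lfloor N^{2/5}\rfloor,\qquad R=r^2,\qquad J=\lceil r^{d/4}\rceil.$$

Let $\xi_1,\dots,\xi_{J+1}$ be independent and uniform on $[R]^d$. Following an idea of Zhang [2006], we combine a random walk with a deterministic clock that limits revisits.

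LEMMA 4.3. *There are random points $Z_1,\dots,Z_{J+1}\in\mathbb Z^d$, with $Z_k^l$ a function of $\xi_1^l,\dots,\xi_k^l$, and deterministic boxes $B_1,\dots,B_J$, such that the following hold.*

*(i) $\|Z_1\|_1$ and $\|Z_{k+1}-Z_k\|_1$ are $O(R)$. The box $B_k$ has sides $O(N)$ and contains $Z_k+[R]^d$ and $Z_{k+1}$.*

*(ii) Given $\xi_1,\dots,\xi_i$, for $j\ge1$ each coordinate of $Z_{i+j}$ has atoms $O(1/R)$, and $Z_{i+j}$ has atoms $O(R^{-d}(j^{-2}+J^{-1}))$.*

*(iii) For each $x\in[N]^d$, only $O(1)$ pairs $(k,y)$ satisfy $y\in B_k$ and $\pi y=x$.*

PROOF. Let $w=\lceil RJ^{1/(d-1)}\rceil$ and $K=N/w$. For large $N$ we have $R\le w\le N$. Define the clock $c_k$ by $c_k^l=\lfloor kRK^{1-l}\rfloor$, and set

$$Z_k^1=c_k^1+\xi_k^1,\qquad Z_k^l=c_k^l+\pi_w(\xi_1^l+\dots+\xi_k^l)\quad(l\ge2).$$

Assertion (i) holds with $B_k=c_k+[3R]\times[3w]^{d-1}$. Assertion (ii) follows from (6), the independence of the coordinates, and $(R/w)^{d-1}\le1/J$.

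For (iii), put $P_0=1$ and $P_l=(N/R)K^{l-1}$ for $l\ge1$. Suppose $x\in\pi B_k$. Then $kRK^{1-l}$ lies near one of two residue classes modulo $2N$, within $O(R)$ if $l=1$ and within $O(w)$ otherwise. This confines $k$ to a $2P_l$-periodic set with two intervals of length $O(P_{l-1})$ per period.

Now $P_d=N^d/(Rw^{d-1})=\Theta(J)$, so $k$ starts in an interval of length $O(P_d)$. Impose the constraints in the order $l=d,\dots,1$. After constraint $l$, there remain $O(1)$ intervals of length $O(P_{l-1})$. In the end $O(1)$ values of $k$ remain, and each $B_k$ contains $O(1)$ preimages of $x$. □

### 4.3. The Recursive Construction

LEMMA 4.4. *Fix $d\ge12$ and let $N$ be large. If an $(r,\kappa r^{d/6},\kappa^2r^{-d/6})$-ensemble exists with $\kappa\ge1$, then an $(N,c\kappa N^{d/6},c^2\kappa^2N^{-d/6})$-ensemble exists, where $c$ depends only on $d$.*

PROOF. *Rooms.* Let $F=\{0\}\times[r]^{d-2}\times[R]$, a flat set with $r^d$ points. For an index $a$ of the given ensemble and $u\in F$, the room $\rho_{a,u}$ is the concatenation of three funnels: $\|\cdot\|_1$ on $F$, then $f_a$, then the wire from $e_a$ to $u$. Its sink is $u$. Its domain is always $F\cup[r]^d$, which has at most $2r^d$ points. Because $d\ge12$, we have $R\le r^{d/6}$, so the values of all rooms lie in one interval of length $O(\kappa r^{d/6})$.

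Draw $a'$ given $a$, and draw $u'$ uniformly from $F$, independently. On each leg of the wire from $e_{a'}$ to $u'$, at least $d-2$ coordinates are independent with atoms at most $1/r$. The wire therefore contains a given point with probability at most $dr^{2-d}$. Off that wire, $\rho_{a,u}$ can exceed $\rho_{a',u'}$ only on $[r]^d$, and by at most $(f_a-f_{a'})_+$. Thus, for every $y$ in the domain,

$$\mathrm E\big[(\rho_{a,u}(y)-\rho_{a',u'}(y))_+^2\mid a,u\big]\le\kappa^2r^{-d/6}+O(\kappa^2r^{d/3+2-d})=O(\kappa^2r^{-d/6}).\tag{7}$$

*The chain.* The new index is

$$\omega=(\xi_1,a_1,u_1,\ \dots,\ \xi_J,a_J,u_J,\ \xi_{J+1},e).$$

Its entries are independent. Each $a_k$ is distributed as $a$, each $u_k$ is uniform on $F$, and $e$ is uniform on $[N]^d$. *Room $k$* is $\rho_{a_k,u_k}$ translated by $Z_k$. *Wire $k$* runs from $Z_k+u_k$ to $Z_{k+1}$. Both lie in $B_k$.

Concatenate the wire from $0$ to $Z_1$, room 1, wire 1, and so on through wire $J$, and fold the result. Let $f_\omega$ be the concatenation of $\|\cdot\|_1$ on $[N]^d$, this folded chain, and a *final wire* from $\pi Z_{J+1}$ to $e$. Then $f_\omega$ is a funnel on $[N]^d$ with sink $e$. After a common shift its values lie in $[0,h]$, where

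$$h=O(N+J\kappa r^{d/6})=O(\kappa r^{5d/12})=O(\kappa N^{d/6}).$$

*The pair.* Choose $i$ uniformly from $\{1,\dots,J\}$. Obtain $\omega'$ by keeping the entries through $\xi_i$, drawing $a_i'$ from the law of $a'$ given $a=a_i$, and redrawing all later entries independently. For each $i$ the pair $(\omega,\omega')$ is exchangeable, and the new sink is uniform given $\omega$.

*The second moment.* Fix $\omega$ and $x$. If $f_{\omega'}(x)<f_\omega(x)$, the minimum defining $f_{\omega'}(x)$ is attained by a changed piece. This is either the final wire, or room $k$ or wire $k$ with $k\ge i$ at a point $y\in B_k$ with $\pi y=x$. By Lemma 4.3(iii) there are $O(1)$ candidate pairs $(k,y)$, and they are not random. Fix one. There are four cases.

(a) *Room $k$ with $k=i$.* This room has the same position and offset under both indices. Since $\Pr\{i=k\}=1/J$, (7) bounds the contribution by $O(\kappa^2r^{-d/6}/J)$.

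(b) *Room $k$ with $k>i$.* By Lemma 4.3(ii), the probability that $i<k$ and the new room contains $y$ is at most

$$\frac1J\sum_{j=1}^J2r^d\cdot O\big(R^{-d}(j^{-2}+J^{-1})\big)=O(r^{-d}/J).$$

(c) *Wire $k$ with $k=i$.* The first leg contains $y$ for at most one of the $r^d$ values of $u_i'$. On any later leg, the first coordinate has atoms $O(r^{-2})$, and $d-2$ further independent coordinates have atoms $O(1/r)$. This case therefore has probability $O(r^{-d}/J)$.

(d) *Wire $k$ with $k>i$, or the final wire.* Given $i$, each leg has $d-1$ independent coordinates with atoms $O(1/R)$. For the final wire this uses the fact that $B_J$ has sides $O(N)$, so that folding enlarges atoms by a bounded factor. The probability is $O(R^{1-d})=O(r^{-d}/J)$.

In cases (b)–(d) the difference in values is at most $h$. Summing,

$$\mathrm E\big[(f_\omega(x)-f_{\omega'}(x))_+^2\mid\omega\big]=O\Big(\frac{\kappa^2r^{-d/6}+h^2r^{-d}}J\Big)=O(\kappa^2r^{-5d/12})=O(\kappa^2N^{-d/6}).\qquad\square$$

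THEOREM 4.5. *Let $\mathbb X=[N]^d$ with $d\ge12$ fixed, or let $\mathbb X=\{0,1\}^d$ with $d\to\infty$. Uniformly in $s>0$,*

$$T(\mathbb X)=\tilde\Theta\big(n^{1/2}+n^{1/6}s^2\big).$$

*The lower bound holds for Gaussian oracles.*

PROOF. By Theorem 3.2 and (1), it remains to prove the lower bound $\tilde\Omega(n^{1/6}s^2)$.

For bounded $N$, take $f_a=\|\cdot-a\|_1$ with $a,a'$ independent and uniform. This is an ensemble with bounded $\kappa$. Any larger $N$ is reached by $O(\log\log N)$ applications of Lemma 4.4, so $\kappa=(\log N)^{O(1)}$. Lemma 4.2 gives $T([N]^d)\ge n^{1/6}s^2/(40\kappa^2)$.

Such a bound passes from a subgraph $\mathbb Y$ to any connected graph containing it. Outside $\mathbb Y$, extend every $f_a$ by $h+\operatorname{dist}(x,\mathbb Y)$. The sink remains the only $\epsilon$-local minimizer of $2\epsilon f_a$, and calls outside $\mathbb Y$ can be simulated without the oracle. Binary hypercubes have Hamiltonian paths, so $\{0,1\}^d$ contains a copy of $[2^{\lfloor d/12\rfloor}]^{12}$. This copy has at least $2^{-12}n$ points. □

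## 5. DIMENSIONS BELOW TWELVE

Lemma 4.4 needs the wires between rooms to be no longer than the descents within them. Below dimension twelve this fails, and we now show that the failure can be exploited for every objective. Where a safe set is sparse, SCENE can cross it cheaply. Where it is dense, random sampling can locate its expensive parts in advance.

Embed $\mathbb X$ in $\mathbb Z^{11}$, take $\delta=1/4$, and assume that $n$ is large. Let $z$ be the least power of two with $z^{691}\ge n$, and put

$$H=z^{115},\qquad L=z^{50},\qquad W=L^{11/2}=z^{275},\qquad t=z^{47},\qquad\tau=z^{136}.$$

We invoke polynomially many sampling guarantees. Each concerns fresh random draws and fails with conditional probability $e^{-\Omega(\Lambda)}$, so we may assume that they all hold.

The next two lemmas concern search restricted to a known set $\mathbb Y\subseteq\mathbb X$. Safety, NE steps and halting are all relative to $\mathbb Y$. A *dyadic cube* is a set $Q=\ell y+[\ell]^{11}$ with $y\in\mathbb Z^{11}$ and $\ell$ a power of two. We write $Q^*$ for the concentric cube of side $3\ell$. The first lemma uses the distance penalty of Ekeland [1974]; see Hollender and Zampetakis [2023] for a related use in query complexity.

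LEMMA 5.1. *Let the incumbent $x$ lie in a dyadic cube $Q$ of side $\ell$. Suppose that $S'$ is safe and that the component $C$ of $x$ in $S'\cap Q^*$ has been listed. With weight $\tilde O(|C|^{1/6})$, one can either halt at a $1$-local minimizer no worse than $x$, or lower $g(x)$ by at least $\ell/2$.*

PROOF. Run SCENE as a subroutine on $C$, from $x$, with objective $2g+\|\cdot-x\|_1$. Estimates of this objective come from estimates of $g$ at half the tolerance. The output $x'$ satisfies $2g(x')+\|x'-x\|_1\le2g(x)$. If $\|x'-x\|_1\ge\ell$, move to $x'$.

Otherwise every neighbor $w$ of $x'$ lies in $Q^*$. If $w\in C$, local optimality for the penalized objective gives $2g(x')\le2g(w)+2$. If $w\notin C$, then $w\notin S'$, so $g(w)>g(x)\ge g(x')$. We may therefore halt at $x'$. □

We call this operation a *crossing*.

LEMMA 5.2. *Suppose that $S\subseteq\mathbb Y$ is safe, that $|S|\le z^{346}$, and that membership in $S$ is decided by one $H$-estimate. With weight $\tilde O(z^{115})$ and tolerances at most $H$, one can either halt at a $1$-local minimizer no worse than $x$, or lower $g(x)$ by at least $5z^{116}$.*

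PROOF. A membership test has weight $z^{-230}$, and a $t$-estimate has weight $z^{-94}$.

*Blocks and cells.* A *block* is a dyadic cube of side $L$. When the search first examines a block $A$, mark each point of $A^*$ independently with probability $\Lambda/W$ and test the marked points for membership in $S$. This takes $\tilde O(W)$ tests, of total weight $\tilde O(z^{45})$.

Call $A$ *crowded* if more than $2\Lambda z^4$ of these marks lie in $S$. Call a dyadic cube $Q\subseteq A$ *thin* if at most $2\Lambda$ of them lie in $S\cap Q^*$. Chernoff's bounds give the following.

- If $A$ is crowded, then $|S\cap A^*|>z^{279}$. Otherwise $|S\cap A^*|\le4z^{279}$.
- If $Q$ is thin, then $|S\cap Q^*|\le4W$. Otherwise $|S\cap Q^*|>W$.

The *cells* of a crowded block are its maximal thin cubes, and they partition it. The parent $P$ of a cell has $|S\cap P^*|>W$, so every cell has side at least $W^{1/11}/6=z^{25}/6$. Enlarged cubes of a given side have bounded overlap. Hence there are $O(z^{67})$ crowded blocks and $\tilde O(z^{71})$ cells in all.

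*Probes.* The *core* of a cell $Q$ of side $\ell$ is the union of the components of $S\cap Q^*$ having more than $\ell^{11/2}$ points. Let $v_Q$ be the $\tau$th smallest $t$-estimate on the core, or $\infty$ if the core has fewer than $\tau$ points. The algorithm does not know $v_Q$.

To *probe* $Q$, test $O(\Lambda W)$ uniform points of $Q^*$ and list the components that they hit. This finds the whole core, because each of its components has density $\Omega(1/W)$ in $Q^*$. Then read $t$-estimates at $\lceil4\Lambda W/\tau\rceil$ uniform core points. By Lemma 3.1 the least of them is at most $v_Q$; we take it to be $\infty$ for an empty core. A probe has weight $\tilde O(z^{275-230}+z^{139-94})=\tilde O(z^{45})$.

Let $v$ be the least estimate found by any probe so far, initially $\infty$. Whenever a batch of probes lowers $v$, apply UNDERCUT at tolerance $t$ to the point attaining it. By (4), the set

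$$S_v=\{w\in S:\hat g_t(w)<v\}$$

stays safe. Call a cell *bad* if $v_Q<v$, that is, if at least $\tau$ of its core points lie in $S_v$. A probed cell is not bad, and a cell that is not bad never becomes bad.

To *prepare* a crowded block with $p$ cells, probe a batch of $\lceil\Lambda p/z\rceil$ uniformly drawn cells. By Lemma 3.1 with scores $v_Q$, fewer than $z$ cells of the block are bad afterwards.

*The search.* Repeat the first applicable action below, where $A$ is the block containing the incumbent. Stop when the decreases $\ell/2$ guaranteed by the crossings add up to at least $5z^{116}$.

1. If $A$ is not crowded, list the component of $x$ in $S\cap A^*$ and cross it.
2. If $A$ is crowded and unprepared, prepare it.
3. Let $Q$, of side $\ell$, be the cell containing $x$. Start listing the component of $x$ in $S\cap Q^*$, stopping if it exceeds $\ell^{11/2}$ points. If the listing finishes, cross the component.
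4. Otherwise $x$ lies in the core of $Q$. List the component of $x$ in $S_v\cap Q^*$ and cross it. Across all visits, keep a count of the distinct points listed for $Q$ by this action. If the count reaches $\tau$, abandon the listing, probe $Q$, and reset the count.

Points listed in Action 4 lie in the core, and $S_v$ only shrinks. So a count can reach $\tau$ only if the cell was bad when the count began. This happens at most once per cell and fewer than $z$ times per block, hence $O(z^{68})$ times in all.

*Weight of the crossings.* Action 1, including any marking, has weight $\tilde O(z^{49}+z^{279/6})=\tilde O(L/z)$. The listing in Action 3 has weight $O(\ell^{11/2}z^{-230})=O(\ell z^{-5})$. Crossings in Actions 3 and 4 have weight $\tilde O(\ell^{11/12}+\tau^{1/6})$, which is $\tilde O(\ell/z)$ because $\ell\ge z^{25}/6$. The sides of all crossings sum to $O(z^{116})$, so these items total $\tilde O(z^{115})$.

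*Remaining weight.* Estimates are paid for only once, so all the listings of Action 4 in one cell read $O(\tau)$ new estimates. Up to logarithmic factors, the remaining items are as follows.

| Item | Number | Weight of each |
|---|---|---|
| Marking a crowded block | $z^{67}$ | $z^{45}$ |
| Probe | $z^{70}$ | $z^{45}$ |
| UNDERCUT | $z^{68}$ | $z^{47}$ |
| Action 3 listing not followed by a crossing | $z^{68}$ | $z^{45}$ |
| All Action 4 listings in one cell | $z^{71}$ | $z^{42}$ |

Every product is at most $z^{115}$. □

THEOREM 5.3. *For $d\le11$ and every finite $\mathbb X\subset\mathbb Z^d$,*

$$T(\mathbb X)=\tilde O\big(n^{1/2}+n^{115/691}s^2\big).$$

*Since $115/691<1/6$, the formula of Theorem 4.5 holds on cubes of fixed dimension $d$ if and only if $d\ge12$.*

PROOF. Draw $\lceil\Lambda H^3\rceil$ uniform solutions, let $y_0$ have the least $H$-estimate, and apply UNDERCUT$(y_0,H)$. This has weight $\tilde O(H)$. Unless it halts, $S_0=\{w:\hat g_H(w)<\hat g_H(y_0)\}$ is safe, and Lemma 3.1 gives $|S_0|\le n/H^3\le z^{346}$.

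Now run Algorithm 1 with tolerance $z^{116}$, replacing the NE steps of its two UNDERCUT calls by Lemma 5.2. In Step 2 apply the lemma to $\mathbb X$ and $S_0$. In Step 4 apply it to $C$ and $S_0\cap C$. The lemma supplies the decrease required for (4), so, as in Theorem 3.2, the algorithm must halt. A solution returned in Step 4 is $1$-local on $C$. Its neighbors outside $C$ lie outside the safe set of Step 3, so it is $1$-local on $\mathbb X$.

Steps 1 and 3 read $\tilde O(n^{1/2})$ estimates of total weight $\tilde O(z^{691/2-232})=\tilde O(z^{115})$. Apart from $O(1)$ estimates, the rest of the algorithm uses tolerances at most $H$ and has weight $\tilde O(z^{115})$. It therefore reads $\tilde O(H^2z^{115})=\tilde O(n^{1/2})$ estimates. Conclude by (3). □

## 6. THE PRICE OF INCREASING SAMPLE SIZES

Step 3 of SCENE returns to a small sample size. The next theorem shows that no retrospective algorithm can make up for the loss of this option.

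THEOREM 6.1. *The following hold uniformly in $s>0$.*

*(i) For every $\mathbb X$, $T_R(\mathbb X)=\tilde O\big(D(n^{3/4}+n^{1/4}s^2)\big)$.*

*(ii) For fixed $d\ge12$ and large $N$, $T_R([N]^d)=\Omega\big(n^{(d-4)/(4d-4)}s^2\big)$.*

*(iii) As $d\to\infty$, $T_R(\{0,1\}^d)\ge n^{1/4-o(1)}s^2$.*

PROOF. (i) Draw $\lceil\Lambda n/k\rceil$ solutions, let $y$ have the least $t$-estimate, and take NE steps from $y$ until they halt. After $O(1+t)$ steps the incumbent lies, and stays, in $\{w:\hat g_t(w)<\hat g_t(y)\}$. By Lemma 3.1 this set has fewer than $k$ points, and none is visited twice. Take $t=k=n^{1/4}$ and apply (3). The algorithm has two iterations, and doubling the second sample size if necessary makes it retrospective.

(ii) Let $\alpha>0$ be a small constant, and put

$$r=\lfloor n^{1/(4d-4)}\rfloor,\qquad J=\lfloor\alpha r^{d-1}\rfloor,\qquad\bar m=\alpha s^2/r^3.$$

Let $Z_0=0$ and $Z_k=\xi_1+\dots+\xi_k$, where the $\xi_k$ are now independent and uniform on $[r]^d$. Wire $k$ is the fold of the wire from $Z_{k-1}$ to $Z_k$, shifted to take values in $[-kdr,-(k-1)dr)$. Let $f_j$ be the minimum of $\|\cdot\|_1$ on $[N]^d$ and the first $j$ wires. The objective is $2\epsilon f_J$, whose only $\epsilon$-local minimizer is $\pi Z_J$. If wire $k$ is the last one through $x$, then $0\le f_0(x)-f_J(x)\le2kdr$.

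For a leg of wire $k$ to contain $x$, $d-1$ folded coordinates must match those of $x$, and the remaining coordinate of $\pi Z_{k-1}$ must be within $r$ of that of $x$. By (6), for $j\ge1$,

$$\Pr\{x\text{ lies on wire }i+1+j\mid\xi_1,\dots,\xi_i\}=O(r^{1-d}j^{-d/2}+r/n).\tag{8}$$

Consider a retrospective algorithm with budget $T\le(J-1)\bar m\le\alpha^2r^{d-4}s^2$. Call an iteration *early* if $m_k\le\bar m$, and *late* otherwise. Early iterations come first, and by geometric growth they make at most $11\bar m$ calls at any one point. Late iterations make fewer than $J$ evaluations in all. We modify the oracle twice.

First, answer all early calls from $f_0$. Let $n_x$ be the expected number of early calls at $x$ under this modification. The early history is now independent of the walk. By the chain rule, the Kullback–Leibler divergence of the modified joint law of walk and history from the true law is

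$$\frac2{s^2}\sum_xn_x\,\mathrm E\big[(f_0(x)-f_J(x))^2\big].$$

Wire 1 has at most $dr$ points, so it contributes $O(\bar mr^3/s^2)=O(\alpha)$. By (8) and $n\ge r^{4d-4}$, the other wires contribute

$$O\Big(\frac T{s^2}\sum_{j=1}^J(jr)^2\big(r^{1-d}j^{-d/2}+r/n\big)\Big)=O\Big(\frac T{s^2}\Big(r^{3-d}+\frac{J^3r^3}n\Big)\Big)=O(\alpha).$$

By Pinsker's inequality, the success probability changes by $O(\sqrt\alpha)$.

Second, answer the $j$th late evaluation from $f_j$. Its location then depends on the walk only through $\xi_1,\dots,\xi_{j-1}$. The answer differs from the one based on $f_J$ only if that location lies on a wire after the $j$th. By (8), this has probability $O(r^{1-d}+Jr/n)=O(r^{1-d})$. Couple the two experiments with the same noise until their first differing answer. The success probability changes by $O(Jr^{1-d})=O(\alpha)$.

In the last experiment, $\xi_J$ is independent of the output and of $Z_{J-1}$ jointly. So the output equals $\pi Z_J$ with probability $O(r^{-d})$. The true success probability is therefore $O(\sqrt\alpha+r^{-d})$, which is below $3/4$ for small $\alpha$ and large $N$. Hence $T_R>(J-1)\bar m=\Omega(r^{d-4}s^2)$.

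(iii) For each fixed $k\ge12$, the hypercube contains $[2^{\lfloor d/k\rfloor}]^k$. The reduction in the proof of Theorem 4.5 preserves the retrospective property, so (ii) gives the exponent $(k-4)/(4k-4)$. Let $k\to\infty$. □

The exponent in (ii) is at least $2/11$, which exceeds $1/6$.

It remains to justify the first row of Table I, where each solution is evaluated at most once with a preassigned sample size $m$. The scheme in (i) with $t=1/8$ and $k=n^{1/2}$ gives the upper bound. For the lower bound, apply Lemma 4.2 to two adjacent solutions, using the base ensemble and the extension from Theorem 4.5. These solutions receive at most $2m$ calls, so $m=\Omega(s^2)$. Zhang's bound forces $\Omega(n^{1/2})$ evaluations, each costing $m$ calls.

## 7. SUMMARY AND CONCLUDING REMARKS

On cubes of fixed dimension at least twelve and on the binary hypercube, an $\epsilon$-local minimizer costs $\tilde\Theta(n^{1/2}+n^{1/6}\sigma^2/\epsilon^2)$ oracle calls. An algorithm with two sample sizes attains this by alternating between them. At high precision, geometrically increasing sample sizes are polynomially better than a single sample size and polynomially worse than the optimum.

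We end with three remarks.

(i) The objectives of Section 4.3 have range $\tilde O(n^{1/6})\epsilon$, so plain NE steps solve them with weight $\tilde O(n^{1/6})$. For $s\ge1$, no interpolation or line search can save more than logarithmic factors on this family. A guarantee of larger savings from gradient search must use assumptions that exclude it.

(ii) Our results are worst-case bounds on oracle calls. They do not measure the benefit of strongly correlated sample paths, and we have not run numerical experiments. They do suggest testing versions of R-SPLINE that retry a small sample size after a long descent.

(iii) We have not determined the exact exponent for $d\le11$, and the value $115/691$ is not optimized. The exact retrospective exponent in fixed dimension also remains open, as do schedules that grow more slowly than geometrically.
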